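\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\cl{\mathcal{L}}
\newcommand\cv{\mathcal{V}}
\newcommand\cs{\mathcal{S}}
\newcommand\cf{\mathcal{F}}
\newcommand\Jr{J^{\mathrm{ref}}}

\title{Deception Without Eavesdropping in Stochastic Nash Equilibrium Seeking for Games with Quadratic Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing deception mechanisms in model-free Nash equilibrium seeking (NES) correlate the deceiver's action with the victims' exploration signals. We show that deception is possible even when these signals are perfectly secret. The deceiver leaves every gradient estimate unbiased and manipulates its variance. We study sampled stochastic NES with victims confined to intervals, in diagonally dominant $N$-player quadratic games where each victim's cost has nonzero curvature in the deceiver's action. Let $a$ be the probe amplitude, $\vartheta$ the sampling period and $H$ the deceiver's peak action. In the limit $a\to0$, $\vartheta/a^2\to0$, $H\to\infty$, $\vartheta H^2/a^2\to\kappa$, we give an exact variational formula for the deceiver's optimal long-run cost. This cost tends to the deceiver's global minimum as $\kappa\to\infty$. When the deceiver's cost is strictly convex, its minimizer is not an equilibrium for the victims, and the intervals are large enough, the optimal cost equals the Stackelberg value up to a critical $\kappa$, is strictly smaller beyond it, and approaches the global minimum at the sharp rate $\kappa^{-2/N}$. For large $\kappa$, a rule using only the deceiver's past costs approximately tracks any reference compatible with its base action. Against victims with washout filters and nonvanishing externalities, the rule needs only vanishing amplitude and applies to nonquadratic games. For the unconstrained continuous-time algorithm with at most two victims, we prove a finite-horizon version in probability.
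\end{abstract}

\section{Introduction}
\subsection{Motivation}
A player in model-free Nash equilibrium seeking (NES) estimates its gradient by adding a probe to its action and correlating the probe with its measured cost \cite{FKB,LK}. Tang, Javed, Chen, Krsti\'c and Poveda \cite{det} discovered that a rival who copies a sinusoidal probe can bias this estimate and move the outcome in its own favor. The mechanism has since been extended to games on manifolds \cite{AKP}. The obvious defense is to probe at random. Tang, Krsti\'c and Poveda \cite{TKP} showed that this defense fails if the deceiver measures the random probe in real time, and they left open how such measurements could be obtained. Tang, Abdelgalil and Poveda \cite{TAP} then treated projected bandit learning in discrete time. They showed that a signal correlated with the current probe is enough, and that zero correlation removes the bias.

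These works lead to a basic question: \emph{if the probes really are secret, are the players safe?} Averaging suggests that they are. With unbiased estimates the victims follow their true gradients, so a rival appears limited to leading them through its own action. Leadership of this kind is well studied for no-regret learners \cite{DSS,ZMM}, also under exogenous noise \cite{SV}, and it arises in extremum seeking from a separation of time scales \cite{Ratto}.

Averaging overlooks the fact that the rival also sets the noise level of the victims' estimates. It can make the noise large when it dislikes the current outcome and small otherwise. In statistical physics, the accumulation of probability where noise is weak is known as Landauer's blowtorch effect \cite{Landauer,Buttiker}. Experimenting when dissatisfied is also the principle of trial-and-error learning \cite{Young}. Here one player imposes that behavior on the others, through its own action and at its own expense.

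\subsection{Contributions}
We determine what such a deceiver can gain. The main setting is the sampled version of the algorithm in \cite{TKP}, with the victims projected onto intervals as in \cite{TAP}. The game is quadratic and diagonally dominant, and each victim's cost has nonzero curvature in the deceiver's action. The deceiver may use large actions, and it pays their full cost.

Theorem \ref{t1} gives the limiting optimal cost over \emph{all} strategies that do not see the current probes. The probe amplitude $a$, the sampling period $\vartheta$ and the deceiver's peak action $H$ enter only through $\vartheta H^2/a^2$. Theorem \ref{t2} shows that, as this number grows, one deceiver with a scalar action approaches its global optimum against any fixed number of victims. Under convexity and nondegeneracy conditions, and for large enough intervals, it also gives the sharp rate and a phase transition at the Stackelberg value.

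Theorem \ref{t3} gives an explicit payoff-based attack. Its guarantee holds almost surely, on the infinite horizon and from every initial condition. If the victims use washout filters and the deceiver's externalities on them do not vanish, the attack needs only vanishing amplitude and works for smooth nonquadratic costs. Theorem \ref{t4} removes the sensing link from the continuous-time model of \cite{TKP} itself, for one or two victims, with high probability on a finite horizon.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $|e|_P^2=e^\top Pe$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $a,\vartheta,H$.

Let $X=\prod_{i=1}^m[l_i,h_i]$ with $l_i<h_i$. The projection $\Pi$ onto $X$ acts coordinatewise, so it is nonexpansive in $|\cdot|_P$ for every positive diagonal $P$. We write $\partial_\nu V$ for the outward normal derivative on the closed faces of $X$. It equals $\partial_iV$ on $\{u_i=h_i\}$ and $-\partial_iV$ on $\{u_i=l_i\}$. If $V$ is smooth, then for all $z$ close enough to $X$,
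\begin{equation}\label{proj}
\partial_\nu V<0\ \Longrightarrow\ V(\Pi z)\ge V(z),\qquad
\partial_\nu V>0\ \Longrightarrow\ V(\Pi z)\le V(z).
\end{equation}
This follows by integrating $\nabla V$ from $\Pi z$ to $z$. We let $Q(u)=\frac12|u-\bar u|^2$, where $\bar u$ is the center of $X$, so that $\partial_\nu Q>0$.

If $M$ is strictly diagonally dominant by rows with positive diagonal, there is a positive diagonal $P$ such that
\begin{equation}\label{diag}
e^\top PMe\ge c|e|^2\qquad\text{for all }e.
\end{equation}
To see this standard fact, let $\hat M$ have diagonal entries $M_{ii}$ and off-diagonal entries $-|M_{ij}|$. Its inverse is entrywise nonnegative. For $P=\mathrm{diag}(\hat M^{-\top}\mathbf 1)$, the symmetric matrix $P\hat M+\hat M^\top P$ has positive row sums and nonpositive off-diagonal entries, so it is positive definite. Evaluating it at $(|e_i|)_i$ gives \eqref{diag}.

\section{Problem Formulation}
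There are $N=m+1\ge2$ players with scalar actions and costs
\begin{equation}\label{quad}
J_i(x)=\tfrac12x^\top A_ix+b_i^\top x+c_i,\qquad A_i=A_i^\top .
\end{equation}
Players $1,\dots,m$ are the victims. Player $N$ is the deceiver, and we denote its action by $y$. Put $\alpha_i=\frac12[A_i]_{NN}$.

\begin{assumption}\label{a1}
The pseudogradient matrix $\mathcal A$, with $[\mathcal A]_{ij}=[A_i]_{ij}$, is strictly diagonally dominant and has positive diagonal. In particular, $\alpha_N>0$.
\end{assumption}
\begin{assumption}\label{a2}
$\alpha_i\ne0$ for every $i\in[m]$.
\end{assumption}

Assumption \ref{a1} is that of \cite{TKP}. Assumption \ref{a2} is generic, although it excludes oligopolies whose costs are affine in the rival's action.

In round $n$, victim $i$ draws a fresh probe $\xi_{i,n}$. All probes are independent, and $\xi_{i,n}$ has a fixed, bounded, symmetric law with variance $\gamma_i>0$. The victims' nominal actions $u_n\in X$ evolve by
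\begin{equation}\label{nes}
x_n=(u_n+a\xi_n,\;y_n),\qquad u_{n+1}=\Pi(u_n+D_n),\qquad
[D_n]_i=-\frac{\vartheta k_i}{a\gamma_i}\,\xi_{i,n}\,s_{i,n},
\end{equation}
where $k_i>0$. Unless stated otherwise we use the \emph{plain} scheme $s_{i,n}=J_i(x_n)$. This is the sampled form of the algorithm in \cite{LK,TKP}, and a one-point bandit method in the sense of \cite{FKM,BLM}. We then write $D_n=D(u_n,y_n,\xi_n)$. The \emph{washout} scheme, also called residual feedback \cite{ZZJZ,CTL,HH}, uses $s_{i,n}=J_i(x_n)-J_i(x_{n-1})$, with $s_{i,0}=0$.

\begin{definition}
Let $\cf_n$ be generated by $\xi_0,\dots,\xi_{n-1}$ and by private randomness independent of the probes. A strategy is \emph{blind} if each $y_n$ is $\cf_n$-measurable. The \emph{value of blind deception} from $u_0\in X$ is
\[
v(a,\vartheta,H)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{n<T}\E J_N(x_n),
\]
where the infimum is over blind strategies with $|y_n|\le H$.
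\end{definition}

A blind deceiver may know the game and the whole past, but its action is independent of the current probes. Define
\[
\theta=\frac{\vartheta}{a^2},\qquad K=\frac{\vartheta H^2}{a^2},\qquad
[F(u,y)]_i=-k_i\partial_iJ_i(u,y),\qquad
\cl=\sum_{i=1}^m\sigma_i\partial_i^2,\quad \sigma_i=\frac{k_i^2\alpha_i^2}{2\gamma_i}.
\]
The next lemma shows that the victims' mean step is correct, and identifies the term that averaging discards.

\begin{lemma}\label{lem}
Let $a\le1$, $u\in X$, $y\in\R$ and $D=D(u,y,\xi)$. Then $\E D=\vartheta F(u,y)$ and $|D|\le Ca\theta(1+y^2)$. For $z\in\R^m$ and smooth $V$,
\begin{equation}\label{exp}
\frac{\E V(z+D)-V(z)}{\vartheta}=F(u,y)\cdot\nabla V(z)+\theta y^4\cl V(z)+O\big(\theta(1+|y|^3)+a\theta^2(1+y^6)\big).
\end{equation}
The implied constant depends on $V$ only through bounds on its second and third derivatives on the segments $[z,z+D]$.
\end{lemma}
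\begin{proof}
Expand $J_i(u+a\xi,y)$ as a quadratic polynomial in $\xi$. Odd moments vanish and $\E\xi_i\xi_j=\gamma_i\delta_{ij}$, which gives the mean. Next, $J_i(u+a\xi,y)=\alpha_iy^2+O(1+|y|)$. This gives the bound on $|D|$, as well as
$\E D_iD_j=\vartheta\theta\,[2\sigma_i\delta_{ij}y^4+O(1+|y|^3)]$ and $|D|^3\le C\vartheta a\theta^2(1+y^6)$. Taylor's formula yields \eqref{exp}.
\end{proof}

\begin{definition}
For $\kappa\in[0,\infty)$, let $\cs_\kappa$ be the set of $V\in C^\infty(\R^m)$ with $\partial_\nu V\le0$ and $\kappa\cl V\ge-\alpha_N$ on $X$. Set
\begin{equation}\label{formula}
\cv(\kappa)=\sup_{V\in\cs_\kappa}\ \min_{(u,y)\in X\times\R}\big[J_N(u,y)+F(u,y)\cdot\nabla V(u)\big],
\end{equation}
and $\cv(\infty)=J_{\min}:=\min_{X\times\R}J_N$.
\end{definition}

The number $J_{\min}$ is what the deceiver would pay if it could dictate every player's action. Our main result is the following.

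\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. Along any sequence of parameters with $a\to0$, $\theta\to0$, $H\to\infty$ and $K\to\kappa\in[0,\infty]$, and for any initial conditions in $X$,
\[
v(a,\vartheta,H)\longrightarrow\cv(\kappa).
\]
\end{theorem}

The condition $\theta\to0$ corresponds to the order of limits in \cite{TKP}, where $\vartheta$ is chosen after $a$. To describe $\cv$, let $J_S=\inf\{J_N(x):F(x)=0\}$ be the Stackelberg value of the unconstrained game. When $A_N\succ0$, it is attained at a unique point $x^S=(u^S,y^S)$.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item $\cv$ is nonincreasing, and $\cv(\kappa)\to J_{\min}$ as $\kappa\to\infty$.
\item Suppose that $A_N\succ0$, and that the minimizer $x^*=(u^*,y^*)$ of $J_N$ satisfies $u^*\in\operatorname{int}X$ and $F(x^*)\ne0$. Then
\[
c\,\kappa^{-2/N}\le\cv(\kappa)-J_{\min}\le C\kappa^{-2/N}\qquad\text{for all }\kappa\ge1 .
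\]
\item Suppose in addition that $X$ contains the ball of radius $R_0$ about $u^S$, where $R_0$ depends only on the costs and gains. Then there is $\kappa^*\in(0,\infty)$ such that $\cv(\kappa)=J_S$ for $\kappa\le\kappa^*$ and $\cv(\kappa)<J_S$ for $\kappa>\kappa^*$.
\end{enumerate}
\end{theorem}

Optimal strategies may use the model. The following rule does not. The deceiver fixes a base action $y^\circ$, a reference $\Jr\in J_N(X,y^\circ)$ and a tolerance $\varepsilon>0$. It starts at $y_0=y^\circ$ and sends a pulse after each unsatisfactory reading:
\begin{equation}\label{rule}
y_n=\begin{cases}y^\circ+H&\text{if }y_{n-1}=y^\circ\text{ and }|J_N(x_{n-1})-\Jr|>\varepsilon,\\ y^\circ&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{t3}
Consider a sequence of parameters with $K\to\infty$, in either of two settings:
\begin{enumerate}
\item the plain scheme, costs \eqref{quad} satisfying Assumption \ref{a2}, $\theta\to0$ and $aK\to0$;
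\item the washout scheme, arbitrary $C^2$ costs with $\partial_NJ_i(u,y^\circ)\ne0$ for all $u\in X$ and $i\in[m]$, $\vartheta/a\to0$ and $H\to0$.
\end{enumerate}
There is a constant $C$, which may depend on $(y^\circ,\Jr,\varepsilon)$, such that far enough along the sequence the rule \eqref{rule} gives, from every $u_0\in X$,
\begin{equation}\label{track}
\limsup_{T\to\infty}\frac1T\sum_{n<T}|J_N(x_n)-\Jr|\le\varepsilon+\frac CK\qquad\text{a.s.}
\end{equation}
Conversely, consider the washout scheme with costs \eqref{quad} satisfying Assumption \ref{a1}, with $a,H\le1$ and $\vartheta/a$ small. Let $u^\circ$ be the victims' Nash equilibrium in $X$ against $y^\circ$. Every blind strategy with $|y_n-y^\circ|\le H$ satisfies
\begin{equation}\label{safe}
\limsup_{n\to\infty}\E|u_n-u^\circ|^2\le C(\vartheta+H^2+K).
\end{equation}
\end{theorem}

Thus $a/\sqrt\vartheta$ is the critical amplitude for both schemes. For example, take the washout scheme with $a=\vartheta^{3/4}$, in a game satisfying both sets of hypotheses. The victims learn their equilibrium against any constant action. Yet pulses of size $H=\vartheta^{1/8}\to0$ let the deceiver obtain any cost in $J_N(X,y^\circ)$, to any fixed tolerance.

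Finally, consider the unconstrained continuous-time victims of \cite{TKP}:
\begin{equation}\label{ct}
x_i=u_i+af_i(\eta_i),\qquad \dot u_i=-\frac{k_i}{a\gamma_i}f_i(\eta_i)J_i(x),\qquad
\vartheta_i\,d\eta_i=-\eta_i\,dt+\sqrt{\vartheta_i}\,q_i\,dW_i .
\end{equation}
Here the $\eta_i$ are independent stationary Ornstein--Uhlenbeck processes and $\vartheta_i=\vartheta\bar\vartheta_i$. Each $f_i$ is bounded, odd and continuous, and $\gamma_i=\E f_i(\eta_i)^2>0$. We normalize the gain so that the averaged vector field is $F$.

\begin{theorem}\label{t4}
Let $N\le3$, and let the costs \eqref{quad} satisfy Assumption \ref{a2}. Fix $u(0)$, $y^\circ$, $\Jr\in J_N(\R^m,y^\circ)$, $T>0$ and $\varepsilon\in(0,1)$. There are $\tau,\rho,a^*>0$ with the following property for every $a\in(0,a^*)$. Let the deceiver read its own cost at the times $2j\tau$. If a reading differs from $\Jr$ by more than $\varepsilon$, it plays $\sqrt{a\rho}/\vartheta$ during $[(2j+1)\tau,(2j+1)\tau+\vartheta^2]$. At all other times it plays $y^\circ$. Then
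\[
\liminf_{\vartheta\to0}\ \PP\Big(\text{the solution of \eqref{ct} exists on }[0,T]\text{ and }\frac1T\int_0^T|J_N(x(t))-\Jr|\,dt\le2\varepsilon\Big)\ge1-\varepsilon .
\]
\end{theorem}

This deceiver acts on information of age $\tau$, while the correlation time of the probes tends to zero.

\section{Analysis of Blind Deception and Proofs of the Main Results}
\subsection{Proof of Theorem \ref{t1}}
First let $\kappa<\infty$. Adding a constant to $J_N$ shifts $v$ and $\cv$ equally. We may therefore assume that
\begin{equation}\label{norm}
J_N(u,y)\ge c(1+y^2)\qquad\text{on }X\times\R .
\end{equation}
We have $\theta H\to0$ and $aK^2\to0$. Hence, uniformly for $|y|\le H$, the steps $D$ tend to zero and the error in \eqref{exp} is $o(1)(1+y^2)$. Also, $\bar J(u,y):=\E J_N(u+a\xi,y)=J_N(u,y)+O(a^2)$.

\paragraph{Lower bound.}
Let $V\in\cs_\kappa$, and let $g(V)$ denote the minimum in \eqref{formula}. For small $\varepsilon>0$, the function $V_\varepsilon=(1-\varepsilon)V-\varepsilon^2Q$ satisfies $\partial_\nu V_\varepsilon<0$ and $\kappa\cl V_\varepsilon\ge-(1-\varepsilon/2)\alpha_N$. The minimizers in \eqref{formula} stay in a compact set, so $g(V_\varepsilon)\to g(V)$ as $\varepsilon\to0$. Fix $\varepsilon$. By \eqref{proj} and \eqref{exp}, at $(u,y)=(u_n,y_n)$,
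\[
\E\Big[J_N(x_n)+\frac{V_\varepsilon(u_{n+1})-V_\varepsilon(u_n)}{\vartheta}\,\Big|\,\cf_n\Big]
\ge J_N+F\cdot\nabla V_\varepsilon+\theta y^4\cl V_\varepsilon-o(1)(1+y^2).
\]
Since $\theta y^2\le\kappa+o(1)$, the right side is eventually at least $\frac\varepsilon4\alpha_Ny^2-C(1+|y|)$. This exceeds $g(V_\varepsilon)$ when $|y|\ge R$, for some fixed $R$. When $|y|\le R$, we have $\theta y^4\to0$, and the right side is at least $g(V_\varepsilon)-o(1)$. Summing over $n$ gives $v\ge g(V_\varepsilon)-o(1)$. Thus $\liminf v\ge\cv(\kappa)$.

\paragraph{Upper bound.}
Pass to a subsequence along which $v$ tends to $g:=\limsup v$. This number is finite because $y_n\equiv0$ is allowed. We construct $V\in\cs_\kappa$ with $g(V)$ almost as large as $g$.

\emph{Step 1: a discrete inequality.} Put $\beta=1-\vartheta^2$ and $z^+=\Pi(z+D(z,y,\xi))$. The contraction principle gives a continuous $U$ on $X$ with
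\[
U(z)=\min_{|y|\le H}\{\vartheta\bar J(z,y)+\beta\,\E U(z^+)\}.
\]
A measurable choice of minimizer is a blind strategy. Under it,
$\vartheta\bar J+\E U(z^+)-U(z)=\vartheta^2\E U(z^+)\le\vartheta^2\max U$. Summing gives $v\le\vartheta\max U$. Consequently $\bar U=U-\max U$ satisfies
\begin{equation}\label{bell}
\vartheta\bar J(z,y)+\beta\,\E\bar U(z^+)-\bar U(z)\ge\vartheta v\qquad(z\in X,\ |y|\le H).
\end{equation}

\emph{Step 2: regularization.} The matrix $M=(k_i[\mathcal A]_{ij})_{i,j\le m}$ is strictly diagonally dominant with positive diagonal. Take $P$ from \eqref{diag}, fix a small $\varepsilon>0$, and define
\[
W(w)=\max_{z\in X}\Big\{\bar U(z)-\frac{|w-z|_P^2}{2\varepsilon}\Big\},\qquad w\in\R^m .
\]
Because $\max\bar U=0$, these functions are bounded and Lipschitz on bounded sets, uniformly along the sequence. Below, $c$ and $C$ do not depend on $\varepsilon$, and $o(1)$ refers to fixed $\varepsilon$.

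For $u\in X$, put $u^\varepsilon=\bar u+(1-\varepsilon^2)(u-\bar u)$ and $r_\varepsilon=\frac14\varepsilon^2\min_i(h_i-l_i)$. Let $|w-u^\varepsilon|\le r_\varepsilon$. Then $|w-u|\le C\varepsilon^2$, and $w$ lies in $X$ at distance at least $r_\varepsilon$ from the boundary. Let $z$ attain $W(w)$ and put $e=w-z$.

We couple the steps $D_u=D(u,y,\xi)$ and $D_z=D(z,y,\xi)$ by using the same $y$ and $\xi$. Their $y^2$ terms cancel, so
\[
\E(D_u-D_z)=-\vartheta M(u-z),\qquad |D_u-D_z|^2\le C\vartheta\theta(1+y^2).
\]
Eventually $w+D_u\in X$. Nonexpansiveness of $\Pi$ and \eqref{diag} then give
\[
\E|w+D_u-z^+|_P^2\le\E|e+D_u-D_z|_P^2\le|e|_P^2-c\vartheta|e|^2+C\vartheta\varepsilon^2+C\vartheta\theta(1+y^2).
\]
Use $z^+$ as a competitor in the definition of $W(w+D_u)$, and apply \eqref{bell}:
\[
\frac{\beta\,\E W(w+D_u)-W(w)}{\vartheta}\ge v-\bar J(z,y)+\frac{c|e|^2}{2\varepsilon}-C\varepsilon-o(1)(1+y^2).
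\]
By Young's inequality,
\[
J_N(z,y)-J_N(u,y)\le C(1+|y|)(|e|+\varepsilon^2)\le\frac{c|e|^2}{2\varepsilon}+C\varepsilon(1+y^2).
\]
Replacing $\beta$ by $1$ costs $O(\vartheta/\varepsilon)$. We absorb all errors using \eqref{norm}. Far enough along the sequence, for all such $u,w$ and all $|y|\le H$,
\begin{equation}\label{key}
(1+C\varepsilon)J_N(u,y)+\frac{\E W(w+D_u)-W(w)}{\vartheta}\ge g .
\end{equation}

\emph{Step 3: passage to the limit.} Let $\tilde W$ be the convolution of $W$ with a smooth probability density supported in the ball of radius $r_\varepsilon$. The step $D_u$ does not depend on $w$. Averaging \eqref{key} over $w$ therefore gives the same inequality for $\tilde W$ at $w=u^\varepsilon$. By the Arzel\`a--Ascoli theorem, $W$ converges locally uniformly along a subsequence. Then $\tilde W$ converges locally, with all derivatives, to a smooth function $W_\infty$.

Now expand by \eqref{exp}, in two ways. First keep $y$ fixed. Second, take $y=H$ and divide by $H^2$. In the limit, for all $(u,y)\in X\times\R$,
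\begin{equation}\label{two}
(1+C\varepsilon)J_N(u,y)+F(u,y)\cdot\nabla W_\infty(u^\varepsilon)\ge g,\qquad
(1+C\varepsilon)\alpha_N+\kappa\cl W_\infty(u^\varepsilon)\ge0 .
\end{equation}

\emph{Step 4: the boundary condition.} Wherever $W$ is differentiable,
$\partial_iW(w)=P_{ii}(z_i-w_i)/\varepsilon\le P_{ii}(h_i-w_i)/\varepsilon$. Hence $\partial_iW_\infty(u^\varepsilon)\le C\varepsilon$ when $u_i=h_i$. Similarly, $-\partial_iW_\infty(u^\varepsilon)\le C\varepsilon$ when $u_i=l_i$. For a large constant $C_1$, the function
\[
V_1(u)=\frac{W_\infty(u^\varepsilon)}{1-\varepsilon^2}-C_1\varepsilon Q(u)
\]
thus has $\partial_\nu V_1\le0$. By \eqref{norm}, $|F|\le CJ_N$. So \eqref{two} gives, for some $C_2$,
\[
(1+C_2\varepsilon)J_N+F\cdot\nabla V_1\ge g,\qquad \kappa\cl V_1\ge-(1+C_2\varepsilon)\alpha_N .
\]
Therefore $V_1/(1+C_2\varepsilon)\in\cs_\kappa$ and $\cv(\kappa)\ge g/(1+C_2\varepsilon)$. Letting $\varepsilon\to0$ proves the theorem for finite $\kappa$.

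\paragraph{The case $\kappa=\infty$.}
The value $v$ is nonincreasing in $H$, so $\limsup v\le\cv(\kappa')$ for every $\kappa'\in(0,\infty)$. Also $v\ge J_{\min}-O(a^2)$. The conclusion follows from item 1 of Theorem \ref{t2}, whose proof uses only \eqref{formula}. \qed

\begin{remark}
Dual formulas of the type \eqref{formula} are classical for controlled diffusions \cite{FV}, as are sup-convolution \cite{CIL} and smoothing after a perturbation of the coefficients \cite{Krylov}. The feature of the present problem is that the deceiver's actions split into two scales. Actions of order one control the drift, and rare actions of order $H$ buy variance at a price proportional to $1/\kappa$. Diagonal dominance lets us pass to the limit without any a priori estimate on $U$.
\end{remark}

\subsection{Proof of Theorem \ref{t2}}
\paragraph{Item 1 and the upper bound in item 2.}
The sets $\cs_\kappa$ decrease with $\kappa$ and contain $0$. So $\cv$ is nonincreasing and at least $J_{\min}$.

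Let $V\in\cs_\kappa$ with $\kappa\ge1$. Extend $V|_X$ by even reflection to the flat torus with side lengths $2(h_i-l_i)$. There the distribution $\cl V$ is a measure of total mass zero. It consists of a density bounded below by $-\alpha_N/\kappa$ and of surface terms $-2\sigma_i\partial_\nu V\ge0$. Its total variation is therefore at most $C/\kappa$.

The Green function $G$ of $\cl$ on this torus satisfies $|\nabla G(z)|\le C\operatorname{dist}(z,0)^{1-m}$; see \cite[Ch.~4]{Aubin}, the case $m=1$ being elementary. Since $\nabla V=\nabla G*\cl V$, the integral of $|\nabla V|$ over any ball of radius $r\le1$ is at most $Cr/\kappa$.

Let $(u^*,y^*)$ attain $J_{\min}$. The part of $X$ within distance $r$ of $u^*$ has volume at least $cr^m$. It therefore contains a point $u$ with $|\nabla V(u)|\le Cr^{1-m}/\kappa$. Evaluating \eqref{formula} at $(u,y^*)$ gives
\[
\cv(\kappa)\le J_{\min}+Cr^p+Cr^{1-m}/\kappa ,
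\]
with $p=1$ in general and $p=2$ if $u^*$ is interior. The choice $r=\kappa^{-1/N}$ makes the last term $Cr^2$ and proves both claims.

\paragraph{The lower bound in item 2.}
Put $\|z\|^2=\sum_iz_i^2/\sigma_i$. Let $\Phi$ be a smooth function of $\|z\|^2$ with
$\partial_i\Phi(z)=(1+\|z\|^2)^{-m/2}z_i/\sigma_i$. Direct computation gives
\[
\cl\Phi=m(1+\|z\|^2)^{-m/2-1}>0,\qquad |\nabla\Phi(z)|\le C(1+|z|)^{1-m},\qquad z\cdot\nabla\Phi(z)>0\ \ (z\ne0).
\]
With $r=\kappa^{-1/N}$ and $F^*=F(x^*)$, define
\[
V(u)=\omega\Big[r^3\,\Phi\Big(F^*+\frac{u-u^*}{r}\Big)-C_1r^N|u-u^*|^2\Big].
\]
Since $u^*$ is interior, the gradient of the first term in the bracket is $O(r^{m+1})=O(r^N)$ on $\partial X$. So $\partial_\nu V\le0$ for a large $C_1$ independent of $r$. Moreover $\kappa\cl V\ge-C\omega$, so $V\in\cs_\kappa$ for small $\omega>0$. Throughout $X$ we have $|\nabla V|\le C\omega r^2$.

Let $t=|x-x^*|$. Because $F^*\cdot\nabla\Phi(F^*)>0$, there is $c_0>0$, independent of $r$ and $\omega$, such that $F\cdot\nabla V\ge c\,\omega r^2$ when $t\le c_0r$. When $t\ge c_0r$,
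\[
J_N-J_{\min}+F\cdot\nabla V\ge ct^2-C\omega r^2(1+t)\ge\tfrac c2t^2 ,
\]
provided that $\omega$ is a small enough constant. In both cases $J_N+F\cdot\nabla V\ge J_{\min}+cr^2$, as required.

\paragraph{Item 3.}
Evaluating \eqref{formula} at $x^S$ gives $\cv\le J_S$. Let $\lambda$ be the Lagrange multiplier of the constraint $F=0$. There are $c_0,L>0$, independent of $X$, with
\begin{equation}\label{lag}
J_N(x)+\lambda\cdot F(x)\ge J_S+c_0|x-x^S|^2,\qquad |F(x)|\le L|x-x^S| .
\end{equation}
Hence $V(u)=\lambda\cdot u-\frac{c_0}{2L}|u-u^S|^2$ satisfies $J_N+F\cdot\nabla V\ge J_S$. With $R_0=L|\lambda|/c_0$, it also satisfies $\partial_\nu V\le0$. It lies in $\cs_\kappa$ for small $\kappa>0$, so $\cv(\kappa)=J_S$ for those $\kappa$.

Since $F(x^*)\ne0$, we have $J_{\min}<J_S$. By item 1, $\kappa^*=\sup\{\kappa:\cv(\kappa)=J_S\}$ is finite. For $t\in(0,1)$, if $V\in\cs_{t\kappa^*}$ then $tV\in\cs_{\kappa^*}$. Thus $\cv(\kappa^*)\ge tJ_S+(1-t)J_{\min}$, and letting $t\to1$ gives $\cv(\kappa^*)=J_S$. \qed

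\subsection{Proof of Theorem \ref{t3}}
The set $O=\{u\in X:|J_N(u,y^\circ)-\Jr|<\varepsilon/2\}$ contains a ball of some radius $r$ about an interior point $p$ of $X$. Put $d_i=\sigma_i$ in the first setting and $d_i(u)=k_i^2(\partial_NJ_i(u,y^\circ))^2/(2\gamma_i)$ in the second. These weights are bounded above and away from zero on $X$.

We use Hopf's barrier $V(u)=-C_0e^{-L|u-p|^2}$. It has $\partial_\nu V>0$, and on $X\setminus O$,
\begin{equation}\label{hopf}
\sum_id_i\partial_i^2V=C_0e^{-L|u-p|^2}\sum_id_i\big(2L-4L^2(u_i-p_i)^2\big)\le-1 ,
\end{equation}
once $L$ and then $C_0$ are large. Write $\Delta_n=\E[V(u_{n+1})-V(u_n)\mid\cf_n]$. Since $V$ is bounded, the strong law for bounded martingale differences gives
\begin{equation}\label{slln}
\frac1T\sum_{n<T}\Delta_n\to0\qquad\text{a.s.}
\end{equation}
In both settings we will see that $a\to0$ and that the steps tend to zero uniformly. This has two consequences far enough along the sequence. By \eqref{proj}, the projection can be dropped when bounding $\Delta_n$ from above. Also, $u_n\notin O$ whenever round $n$ or round $n-1$ is a pulse.

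\paragraph{The plain scheme.}
Here $a\to0$, $H^2=K/\theta\to\infty$ and $|D_n|\le CaK\to0$. By \eqref{exp}, $\Delta_n\le C\vartheta$ in a round without a pulse. In a pulse round, \eqref{exp} and \eqref{hopf} give
\[
\Delta_n\le\vartheta\big[CH-\theta(y^\circ+H)^4+C\theta H^3+Ca\theta^2H^6\big]\le-\tfrac12\vartheta KH^2 .
\]
By \eqref{slln}, the pulses have upper density at most $C/(KH^2)$. Each pulse contributes at most $CH^2$ to the sum in \eqref{track}. Any other round contributes at most $C$, and at most $\varepsilon$ unless a pulse follows it. This proves \eqref{track}.

\paragraph{The washout scheme.}
Put $\mu=\vartheta/a$, so that $\mu^2H^2=\vartheta K$ and $a=\mu H^2/K=o(H)$. Let $\chi_n=1$ if $y_n\ne y_{n-1}$, and $\chi_n=0$ otherwise or if $n=0$. We have $|D_n|\le C\mu|s_n|$, and the costs are locally Lipschitz. Hence $|s_n|\le S_n$, where
\begin{equation}\label{S}
S_0=0,\qquad S_n=C\mu S_{n-1}+Ca+CH\chi_n .
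\end{equation}
The bound $S_n$ is $\cf_n$-measurable and is $O(H)$, so $|D_n|\le C\mu H\to0$. Moreover, $s_n$ differs by $O(a)$ from an $\cf_n$-measurable vector, so $\E[D_n\mid\cf_n]=O(\vartheta)$.

If $\chi_n=1$, then $s_{i,n}=(y_n-y_{n-1})\,\partial_NJ_i(u_n,y^\circ)+o(H)$. Therefore
\[
\E[D_nD_n^\top\mid\cf_n]=\vartheta K\big(2\,\mathrm{diag}(d_i(u_n))+o(1)\big).
\]
Taylor's formula and \eqref{hopf} give $\Delta_n\le-\vartheta K/2$.

If $\chi_n=0$, then $\Delta_n\le C\vartheta+C\mu^2S_n^2$. Squaring and summing \eqref{S} gives $\sum_{n<T}S_n^2\le C(a^2T+H^2\sum_{n<T}\chi_n)$. Applying \eqref{S} once more,
\[
\sum_{n<T,\ \chi_n=0}S_n^2\le Ca^2T+C\mu^2H^2\sum_{n<T}\chi_n .
\]
Altogether,
\[
\sum_{n<T}\Delta_n\le C\vartheta T-\vartheta K\big(\tfrac12-C\mu^2\big)\sum_{n<T}\chi_n .
\]
By \eqref{slln}, the pulses have upper density at most $C/K$. The costs are now bounded, so \eqref{track} follows as before.

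\paragraph{The converse.}
As in \eqref{S}, $|s_n|\le C(a+H)$, so $|D_n|^2\le C\vartheta(\vartheta+K)$. For $n\ge1$, the subtracted term $J_i(x_{n-1})$ is $\cf_n$-measurable, so $\E[D_n\mid\cf_n]=\vartheta F(u_n,y_n)$. The equilibrium conditions say that $(u_i-u_i^\circ)F_i(u^\circ,y^\circ)\le0$ for all $u\in X$ and all $i$. With $P$ as in the proof of Theorem \ref{t1}, nonexpansiveness and Young's inequality give
\[
\E|u_{n+1}-u^\circ|_P^2\le(1-c\vartheta)\,\E|u_n-u^\circ|_P^2+C\vartheta(H^2+\vartheta+K).
\]
Iterating proves \eqref{safe}. \qed

\subsection{Proof of Theorem \ref{t4}}
\emph{A Lyapunov function.} Let $O=\{u\in\R^m:|J_N(u,y^\circ)-\Jr|<\varepsilon/2\}$. With $\|z\|^2=\sum_iz_i^2/\sigma_i$, choose $p$ and $r>0$ so that $\{\|u-p\|\le4r\}\subset O$. Put $t=\|u-p\|/r$ and $V(u)=\psi(t)$. Here $\psi\ge0$ is smooth, constant near $0$, and equal to $\log\log t$ for $t\ge3$. Because $m\le2$, for $t\ge3$ we have
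\[
r^2\cl V=\psi''+\frac{m-1}{t}\psi'\le-\frac1{(t\log t)^2},\qquad |\nabla^3V|\le\frac{C}{t^3\log t}.
\]
The vector $Z=-(k_i\alpha_if_i(\eta_i)/\gamma_i)_i$ is bounded, with mean zero and covariance $\mathrm{diag}(2\sigma_i)$. Since $(\log t)/t$ is bounded, Taylor's formula gives $\rho>0$ such that
\begin{equation}\label{kick}
\E V(u+\rho Z)<V(u)\qquad\text{for all }u\notin O .
\end{equation}
Also $|\nabla V|\le C/(1+|u|)$, so $F(\cdot,y^\circ)\cdot\nabla V\le C_0$ on $\R^m$.

Put $B=V(u(0))+C_0T+1$ and $\mathcal C=\{V\le2B/\varepsilon\}$, a compact set. On the closed unit neighborhood of $\mathcal C$ with $O$ removed, the gap in \eqref{kick} is at least some $c_1>0$. None of these objects depends on $\tau$ or $a$. We take $\tau=T/(2n)$ with $n$ large, take $a$ small, and then let $\vartheta\to0$.

\emph{One period.} Let $\varphi$ be the flow of $F(\cdot,y^\circ)$. Between pulses, the right side of the $u$ equation in \eqref{ct} is a quadratic polynomial in $u$ whose coefficients are bounded functions of $\eta$. Its mean is $F(\cdot,y^\circ)$. By the ergodic theorem, the time integrals of the coefficients converge to those of their means, uniformly on $[0,T]$ in probability. Integration by parts and Gronwall's inequality then show that $u$ follows $\varphi$ up to an error $o_\PP(1)$, uniformly over starting points in compact sets.

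A pulse lasts $\vartheta^2=o(\vartheta)$, so $\eta$ changes by $o_\PP(1)$ during it. Meanwhile $\vartheta^2J_i/a=\rho\alpha_i+o(1)$ on compact sets of $u$. Write $u^j=u(2j\tau)$, let $\chi_j\in\{0,1\}$ be the decision made at time $2j\tau$, and let $Z_j$ be the value of $Z$ at time $(2j+1)\tau$. On the event $u^j\in\mathcal C$,
\[
u^{j+1}=\varphi_\tau\big(\varphi_\tau(u^j)+\rho\chi_jZ_j\big)+o_\PP(1).
\]
Since $\tau/\vartheta\to\infty$, the conditional law of $Z_j$ given the history up to $2j\tau$ converges to the law of $Z$ in total variation, in probability. If $\tau$ and $a$ are small, $\chi_j=1$ implies $\varphi_\tau(u^j)\notin O$.

\emph{Counting pulses.} Let $j^*$ be the first $j$ with $u^j\notin\mathcal C$, counting blow-up as an exit. Let $\hat V=\min(V,R)$, with $\hat V=R$ after blow-up. Here $R>2B/\varepsilon$ exceeds $V$ on a neighborhood of all points that the limiting step above can reach from $\mathcal C$. Then
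\[
\E\big[\hat V(u^{j+1})-\hat V(u^j);\,j<j^*\big]\le2C_0\tau-c_1\PP(\chi_j=1,\,j<j^*)+o(1).
\]
Summing over $j<n$ gives, for small $\vartheta$,
\[
\frac{2B}{\varepsilon}\,\PP(j^*\le n)+c_1\,\E\sum_{j<\min(n,j^*)}\chi_j\le B .
\]
So, with probability at least $1-\varepsilon$, there is no exit and there are at most $n_0=2B/(c_1\varepsilon)$ pulses.

In a period without a pulse, $|J_N-\Jr|\le\varepsilon+C(\tau+a)+o_\PP(1)$. A period with a pulse contributes at most $C(\tau+a\rho)+o_\PP(1)$ to the integral. The time average is therefore at most $\varepsilon+C(1+n_0/T)(\tau+a)+o_\PP(1)$. Neither $C$ nor $n_0$ depends on $\tau$ or $a$, so choosing these small completes the proof. \qed

\begin{remark}
Theorem \ref{t4} bounds the cost with high probability and makes no claim about its expectation. The projection matters for gains in expectation. If it is removed from the plain scheme \eqref{nes}, then $\E u_{n+1}=\E u_n+\vartheta F(\E u_n,\E y_n)$. For small $\vartheta$ the mean stays bounded, so the time average of $\E F$ tends to zero. When $A_N\succ0$, inequality \eqref{lag} then rules out a long-run expected cost below $J_S$. In that case it is the victims' own constraints that allow a deceiver to profit, on average, from noise of mean zero.
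\end{remark}

\section{Numerical Example}
We evaluate \eqref{formula} in closed form for the two-player game of \cite[Section 5]{TKP}:
\[
J_1=\tfrac32u^2+uy+\tfrac52y^2+4u+2y,\qquad J_2=\tfrac72u^2+2uy+2y^2+u+6y .
\]
We take $X=[-2,2]$. The deceiver's Nash cost is $1/2$. Its Stackelberg cost is $-33/62$, attained at $u=-23/31$. Its global minimum is $-29/6$, attained at $(1/3,-5/3)$.

Put $q=-k_1V'$ and $w=16\gamma_1/(25k_1\kappa)$. Then $V\in\cs_\kappa$ means that $q(-2)\le0\le q(2)$ and $q'\le w$ on $X$. The bracket in \eqref{formula} is $J_2+q(u)(3u+y+4)$. The pointwise largest admissible $q$ is $w(u+2)$. For this $q$ and $w\le80/39$, the bracket is strictly convex, and its minimizer is
\[
(u_w,y_w)=\frac{(8-30w+2w^2,\ -40-29w-2w^2)}{24+20w-w^2}\in X\times\R .
\]
At this point $3u_w+y_w+4=(80-39w)/(24+20w-w^2)\ge0$, so no smaller $q$ does better. Hence
\[
\cv(\kappa)=\frac{-116+90w-24w^2}{24+20w-w^2}\qquad\text{for }\kappa\ge\kappa^*=\frac{39\gamma_1}{125k_1}.
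\]
At $\kappa^*$ this equals $-33/62$. Since $\cv$ is nonincreasing and at most $J_S$, it is constant below $\kappa^*$. Some values are:
\begin{center}
\begin{tabular}{c|cccccc}
$\kappa/\kappa^*$&$\le1$&$2$&$4$&$10$&$100$&$\infty$\\\hline
$\cv(\kappa)$&$-0.532$&$-1.126$&$-2.240$&$-3.512$&$-4.677$&$-4.833$
\end{tabular}
\end{center}
In \cite{TKP}, the deceiver reaches the cost $-2$ by measuring the victim's probe in real time. In the limit of Theorem \ref{t1}, a blind deceiver reaches it at $\kappa\approx3.46\,\kappa^*$. Moreover, $\partial_2J_1(u,-5/3)=u-19/3$ does not vanish on $X$. By Theorem \ref{t3}, a victim using the washout scheme with $\vartheta\ll a\ll\sqrt\vartheta$ therefore concedes a cost arbitrarily close to $-29/6$ to pulses of vanishing size.

\section{Conclusion}
Secret and independent probes keep the victims' gradient estimates unbiased, but they do not by themselves prevent deception. For sampled, projected NES in quadratic games satisfying Assumptions \ref{a1} and \ref{a2}, we found the exact limiting value of blind deception as a function of $\vartheta H^2/a^2$. The result gives a design condition that convergence analysis among honest players does not reveal: the probe amplitude should be large compared with $\sqrt\vartheta$ times the largest move a rival can make. Open problems include an exact value formula for Ornstein--Uhlenbeck probes or nonquadratic costs. Another is the unconstrained model with three or more victims, where the recurrence of the planar random walk that underlies \eqref{kick} is no longer available.

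\end{document}
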